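# NECESSARY AND SUFFICIENT CONDITIONS FOR A FRÉCHET LIMIT OF THE WEIGHTED MULTIVARIATE EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* Domain of attraction; empirical process; heavy weights; Kendall distribution function; regular variation.

## ABSTRACT

The empirical process of a sample from an arbitrary continuous distribution function $F$ on $\mathbb R^d$, $d\ge2$, is divided by $(F(1-F))^\nu$, $0<\nu\le1$. We give necessary and sufficient conditions for its sup-norm, scaled by constants tending to infinity, to have a Fréchet limit. Einmahl (1996) obtained such a limit for $\nu\ge\frac12$ and continuous, positive densities on the closed unit cube. For $d\le3$ our conditions involve only the Kendall distribution function. If the scaled sup-norm has any positive limit that is neither bounded nor bounded away from zero, then it is asymptotically determined by at most $\lfloor d/2\rfloor$ observations. This number cannot be reduced, and non-Fréchet limits occur for every $d\ge4$.

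## 1. INTRODUCTION AND MAIN RESULTS

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with a common continuous distribution function $F$. Inequalities between vectors, and the maximum $\vee$, are taken coordinatewise. Put $N_n(t)=\#\{i\le n:X_i\le t\}$ and, for a fixed $\nu\in(0,1]$,

$$T_n=\sup_{t:\,0<F(t)<1}\frac{|N_n(t)-nF(t)|}{n^{1/2}\,(F(t)(1-F(t)))^\nu}.\tag{1.1}$$

The law of $T_n$ depends on $F$ only through its copula. Throughout, $Y$ is a standard exponential random variable. By a Fréchet variable we mean $aY^{-\gamma}$ with $a,\gamma>0$.

For $d=1$ and $\nu=\frac12$, Jaeschke (1979) found a Gumbel limit for the centered and scaled $T_n$; see also Eicker (1979). In particular,

$$T_n/(2\log\log n)^{1/2}\to_P1 .\tag{1.2}$$

For $d=1$ and $\nu>\frac12$, Mason (1983) obtained a functional of two Poisson processes as the limit. Einmahl (1996) discovered a different behaviour for $d\ge2$. For $\nu\in[\frac12,1]$ he proved that

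$$\frac{T_n}{n^{\nu-1/2}(\log n)^{\nu(d-1)}}\to_d L:=((d-1)!\,Y)^{-\nu},\tag{1.3}$$

first for the uniform distribution on $[0,1]^d$, and then for continuous densities on $[0,1]^d$ that are bounded away from $0$ and $\infty$. He also observed that (1.3) fails for some distributions.

To our knowledge this is still the most general Fréchet limit theorem for (1.1). It does not cover, for instance, a correlated normal sample. Related work addresses other questions. Einmahl and Mason (1985) give almost sure bounds. Alexander (1987) and Giné and Koltchinskii (2006) give growth rates, concentration inequalities and Gaussian limits for general index classes. Berghaus, Bücher and Volgushev (2017) obtain Gaussian limits for weighted empirical copula processes.

In this paper we determine all continuous $F$ for which $T_n$ has a Fréchet limit under a diverging scale normalization. From now on $d\ge2$ and $m=\lfloor d/2\rfloor$. Define the Kendall distribution function and its inverse by

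$$K(s)=P(F(X_1)\le s),\qquad Q(p)=\inf\{s:K(s)\ge p\}.$$

Since $F$ is bounded by its first marginal, $K(s)\ge s$ on $[0,1]$. The ratio $K(s)/s$ is Alexander's capacity function for the class of orthants. For $0<s<e^{-e}$ put

$$\Lambda(s)=\log\log\frac1s+\log\sup_{s\le u\le1}\frac{K(u)}u,\qquad
\phi(s)=\begin{cases}s^{2\nu},&\nu<\frac12,\\ s\Lambda(s),&\nu=\frac12,\\ s,&\nu>\frac12.\end{cases}$$

Our conditions are as follows; all limits are for $s\downarrow0$.

**(K1)** $K$ is regularly varying at $0$ with index $\kappa$, that is, $K(us)/K(s)\to u^\kappa$ for all $u>0$.

**(K2)** $K(s)/\phi(s)\to\infty$.

**(K3)** For every integer $k$ with $2\le k\le m$ and every $c\in(1,k^{1/\nu})$,
$$\pi_{k,c}(s):=P\Big(F(X_1\vee\dots\vee X_k)\le c\min_{i\le k}F(X_i)\ \Big|\ \max_{i\le k}F(X_i)\le s\Big)\to0 .$$

Condition (K3) is void for $d=2$ and $d=3$. Finally, let

$$M_{n,k}=\min_{i_1<\dots<i_k\le n}F(X_{i_1}\vee\dots\vee X_{i_k}),\qquad R_n=\max_{1\le k\le m}k\,M_{n,k}^{-\nu}.$$

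Thus $M_{n,k}$ is the smallest probability of an orthant containing $k$ observations.

**THEOREM 1.** *Let $F$ be continuous, $d\ge2$, $\nu\in(0,1]$ and $\kappa>0$. There are constants $b_n\to\infty$ such that*

$$T_n/b_n\to_d Y^{-\nu/\kappa}\tag{1.4}$$

*if and only if* (K1), (K2) *and* (K3) *hold. In that case $b_n\sim n^{-1/2}Q(1/n)^{-\nu}$ and $n^{1/2}M_{n,1}^\nu T_n\to_P1$.*

In particular we obtain the exact range of validity of (1.3). Write $h(s)=s(\log(1/s))^{d-1}/(d-1)!$.

**COROLLARY 1.** *Let $F$ be continuous, $\nu\in[\frac12,1]$ and $a>0$. The left side of (1.3) converges in distribution to $a^\nu L$ if and only if $K(s)\sim a\,h(s)$ as $s\downarrow0$ and* (K3) *holds.*

**Remark 1.** Since $K(s)\ge s$, (K1) forces $\kappa\le1$. Under (K1), condition (K2) is automatic when $\kappa<\min(1,2\nu)$, so weights with $\nu<\frac12$ can be heavy too. For example, the uniform distribution on the triangle with vertices $(0,1),(1,0),(1,1)$ has $K(s)=2s^{1/2}-s$. Hence $T_n/(4^\nu n^{2\nu-1/2})\to_dY^{-2\nu}$ for every $\nu\in(\frac14,1]$.

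**Remark 2.** If $\nu=\frac12$ and $K(s)/s$ is nonincreasing, (K2) reduces to $K(s)/(s\log\log(1/s))\to\infty$. A bivariate extreme-value copula with Kendall's tau $\tau<1$ has $K(s)=s+(1-\tau)s\log(1/s)$ (Ghoudi, Khoudraji and Rivest (1998)). For $\nu\ge\frac12$ the limit in (1.3) then becomes $((1-\tau)/Y)^\nu$.

Condition (K3) can be verified in all dimensions for several standard families.

**COROLLARY 2.** (a) *If $F$ has an Archimedean copula, or has a density on $[0,1]^d$ bounded away from $0$ and $\infty$, then* (K1) *and* (K2) *imply* (K3).

(b) *If $F$ is normal with nonsingular covariance matrix $\Sigma$ and $\nu\in[\frac12,1]$, then the left side of (1.3) converges in distribution to $a_\Sigma^\nu L$, where*

$$a_\Sigma=\det\Sigma\int_{[0,\infty)^d}y_1\cdots y_d\,e^{-y'\Sigma y/2}\,dy .$$

**Remark 3.** Proposition 1 of Einmahl (1996) states that $K\sim h$ under his assumptions. Both of his theorems therefore follow from Corollaries 1 and 2(a). For a bivariate normal distribution with correlation $\varrho$ one finds $a_\Sigma=1-\varrho\arccos(\varrho)/(1-\varrho^2)^{1/2}$.

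The next result holds without (K3) and explains the role of the dimension. Call a random variable $Z$ *spread out* if $0<Z<\infty$ a.s., and $P(Z<x)>0$ and $P(Z>x)>0$ for every $x>0$.

**THEOREM 2.** *Let $F$ be continuous, $d\ge2$ and $\nu\in(0,1]$. Assume one of the following:*

(i) *$K(0)=0$, $\limsup_{s\downarrow0}K(2s)/K(s)<\infty$, and* (K2) *holds;*

(ii) *$T_n/b_n\to_dZ$ for some $b_n\to\infty$ and some spread out $Z$.*

*Then $n^{1/2}T_n/R_n\to_P1$. If* (ii) *holds and $d\le3$, then $Z$ has a Fréchet law.*

**THEOREM 3.** *Let $d\ge4$, $\nu\in(0,1]$ and $\varepsilon>0$. There is a continuous $F$ satisfying* (K1) *and* (K2)*, but not* (K3)*, for which* (ii) *holds with a non-Fréchet $Z$, and*

$$\liminf_{n\to\infty}P\big(n^{1/2}M_{n,1}^\nu T_n>m-\varepsilon\big)>0 .\tag{1.5}$$

**Remark 4.** We have $\max_{k<m}kM_{n,k}^{-\nu}\le(m-1)M_{n,1}^{-\nu}$. So (1.5) shows that $m$ cannot be replaced by a smaller number in Theorem 2. Dominance by a single observation, the mechanism behind (1.3), thus holds under (i) or (ii) for $d\le3$ and can fail from $d=4$ on. We do not classify the non-Fréchet limits, nor do we identify limits when (K2) fails.

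**Remark 5.** The idea of isolating a region in which orthants contain very few observations is Einmahl's. Lemma 1 below is a distribution-free substitute for the inequality he uses there. The remaining orthants are handled by the usual slicing argument, as in Giné and Koltchinskii (2006). That the capacity function should roughly count disjoint sets is Alexander's idea; Lemma 2 is a precise form of it for orthants. The number $\lfloor d/2\rfloor$ also governs the count of maximal empty orthants in computational geometry. From that subject we borrow, for Theorem 3, the device of placing antichains in complementary coordinate planes; see Kaplan, Rubin, Sharir and Verbin (2008).

## 2. PROOFS

Write $W_n=n^{1/2}T_n$, and let $F_1,\dots,F_d$ be the marginals of $F$. By right-continuity, suprema over open sets of $t$ may be restricted to rational $t$. The letter $C$ denotes finite constants not depending on $n$. We use standard properties of regular variation and of sample maxima (Resnick (1987), Chapters 0 and 1), together with three further facts.

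**FACT 1.** *Consider a countable family of orthants $(-\infty,t]$, or of complements of such orthants. Suppose each member has probability at most $\sigma\le1$, and their union has probability at most $a\sigma$, where $a\ge1$. Let $\Delta$ be the supremum of $|\#\{i\le n:X_i\in D\}-nP(X_1\in D)|$ over the members $D$, and put $\ell=\log(ea)$. Then, with $c=c(d)$ and for all $y>0$,*

$$E\Delta\le c\big(\sqrt{n\sigma\ell}+\ell\big),\qquad P\Big(\Delta>c\big(\sqrt{n\sigma(\ell+y)}+\ell+y\big)\Big)\le e^{-y}.$$

The first bound is the local maximal inequality for VC classes; see Giné and Koltchinskii (2006), or Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1). The second follows from it by the inequality of Bousquet (2002).

**FACT 2** (Lévy's inequality; Ledoux and Talagrand (1991), Proposition 2.3). *If $\xi_1,\dots,\xi_r$ are independent, symmetric, bounded processes on a countable set, then $P(\max_i\|\xi_i\|_\infty>x)\le2P(\|\sum_i\xi_i\|_\infty>x)$.*

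**FACT 3.** *Components $Z_1,\dots,Z_r$ of a multinomial vector satisfy $P(Z_i\le z_i\text{ for all }i)\le\prod_iP(Z_i\le z_i)$* (Mallows (1968)). *If $Z$ is binomial $(n,p)$, with $p\to0$, $y\to\infty$ and $y^2/(np)\to0$, then $\log P(Z>np+y\sqrt{np})\sim-y^2/2$* (by Stirling's formula).

Put $K_k(s)=P(F(X_1\vee\dots\vee X_k)\le s)$. Clearly $K_k\le K^k$.

**LEMMA 1.** *For $s>0$ we have $K_{m+1}(s)\le(m+1)\,d\,s\,K_m(s)$. Consequently,*
$$P(M_{n,m+1}\le s)\le d\,ns\,(nK(s))^m .$$

**PROOF.** For each coordinate, select one of $X_1,\dots,X_{m+1}$ that attains the maximum in that coordinate. Since $2(m+1)>d$, some $X_i$ is selected at most once. So there are $i$ and $j$ such that $X_{i,l}\le V_l$ for all $l\ne j$, where $V=\bigvee_{r\ne i}X_r$.

Fix $i$ and $j$, and condition on $V=v$. Let $v(\tau)$ be $v$ with its $j$th coordinate replaced by $\tau$. The set

$$\{x:\ x_l\le v_l\text{ for }l\ne j,\ \ F(v\vee x)\le s\}$$

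is empty unless $F(v)\le s$. It is contained in the union of those orthants $(-\infty,v(\tau)]$ for which $F(v(\tau))\le s$. These orthants are nested, so their union has probability at most $s$. Summing over $(i,j)$ gives the first inequality. A union bound over the $\binom n{m+1}$ index sets gives the second. □

The following approximation is used for both directions of Theorem 1.

**PROPOSITION 1.** *Let $s_n>0$ and $s_n\to0$. Suppose that, for some $\beta>0$,*

$$n\phi(s_n)\to0,\qquad nK(us_n)\le Cu^\beta\quad\text{for all }u\ge1\text{ and all large }n.\tag{2.1}$$

*Then $s_n^\nu(W_n-R_n)\to_P0$.*

**PROOF.** Note that $K(0)=0$ by (2.1), and that $\varepsilon_n:=ns_n\to0$ because $\phi(s)\ge s$. Set

$$\delta=\frac1{\beta m+2},\qquad j_n=\lfloor\delta\log_2(1/\varepsilon_n)\rfloor,\qquad a_n=2^{j_n}s_n .$$

Then $j_n\to\infty$ and $na_n\le\varepsilon_n^{1-\delta}\to0$. We split the supremum defining $W_n$ into three parts.

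*The region $0<F(t)\le a_n$.* By Lemma 1 and (2.1),

$$P(M_{n,m+1}\le a_n)\le C\varepsilon_n2^{j_n(\beta m+1)}\le C\varepsilon_n^\delta\to0 .$$

Outside this event, $N_n(t)\le m$ throughout the region. For large $n$ we then have there

$$s_n^\nu\left|\frac{|N_n(t)-nF(t)|}{(F(t)(1-F(t)))^\nu}-\frac{N_n(t)}{F(t)^\nu}\right|\le2(n+m)s_n^\nu a_n^{1-\nu}\le2(n+m)a_n\to0 .$$

Moreover, the supremum of $N_n(t)/F(t)^\nu$ over the region equals $\max\{kM_{n,k}^{-\nu}:k\le m,\ M_{n,k}\le a_n\}$, where $\max\emptyset=0$. This differs from $R_n$ by at most $ma_n^{-\nu}$, and $s_n^\nu ma_n^{-\nu}=m2^{-j_n\nu}\to0$. It remains to show that the other two regions contribute $o_P(s_n^{-\nu})$.

*The region $0<1-F(t)\le a_n$.* If $1-F(t)\le\sigma$, the complement of $(-\infty,t]$ lies in

$$G(\sigma)=\bigcup_{j\le d}\{x:F_j(x_j)\ge1-\sigma\},$$

a set of probability at most $d\sigma$. With probability at least $1-dna_n\to1$, no observation falls in $G(a_n)$. Then $N_n(t)=n$ throughout the region, and the supremum there, multiplied by $s_n^\nu$, is at most $2na_n\to0$.

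*The region $\min(F(t),1-F(t))>a_n$.* Let $j$ range over the integers $j>j_n$ with $\sigma_j:=2^js_n\le1$. Put

$$\Delta_j=\sup\{|N_n(t)-nF(t)|:\ \min(F(t),1-F(t))<\sigma_j\}.$$

If $\sigma_{j-1}\le\min(F(t),1-F(t))<\sigma_j$, then $F(t)(1-F(t))\ge\sigma_j/4$. It therefore suffices to prove

$$\max_j2^{-j\nu}\Delta_j\to_P0 .\tag{2.2}$$

The orthants with $F(t)<\sigma_j$ lie in $\{x:F(x)\le\sigma_j\}$. The complements of those with $1-F(t)<\sigma_j$ lie in $G(\sigma_j)$. So Fact 1 applies to both families, with $\ell_j=\log(edK(\sigma_j)/\sigma_j)$. By (2.1), $K(\sigma_j)/\sigma_j\le C2^{\beta j}/\varepsilon_n$, and also $\log_2(1/\varepsilon_n)\le j/\delta$. Hence

$$\ell_j\le Cj,\qquad\ell_j\le\log(ed/\sigma_j),\qquad\ell_j\le C\Lambda(s_n).\tag{2.3}$$

For $\nu\ne\frac12$, Fact 1 bounds the expectation of the maximum in (2.2) by

$$C\sum_j2^{-j\nu}\sqrt{n\sigma_j\ell_j}+C\sum_{j>j_n}j2^{-j\nu}.$$

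The second sum tends to $0$. If $\nu>\frac12$, the first sum is at most $C\varepsilon_n^{1/2}\sum_j2^{j(1/2-\nu)}j^{1/2}\to0$. If $\nu<\frac12$, it is at most

$$n^{1/2}s_n^\nu\sum_j\sigma_j^{1/2-\nu}\sqrt{\log(ed/\sigma_j)}\le C(n\phi(s_n))^{1/2}\to0 .$$

For $\nu=\frac12$ we use the tail bound of Fact 1 with $y_j=2\log j$. As $j\le\log_2(1/s_n)$, (2.3) gives $\ell_j+y_j\le C\min(j,\Lambda(s_n))$. So, with probability at least $1-2\sum_{j>j_n}j^{-2}\to1$, we have for all $j$

$$2^{-j/2}\Delta_j\le C\big((n\phi(s_n))^{1/2}+j2^{-j/2}\big).$$

This proves (2.2). □

Next we show that weak convergence of $T_n/b_n$ to a spread out limit implies (2.1). The case $\nu=\frac12$ requires a geometric lemma.

**LEMMA 2.** *Let $0<u<1$, and suppose $r:=\lfloor(K(u)/(4du))^{1/d}\rfloor\ge1$. Then there are at least $r/(2d)$ disjoint sets, each of probability at least $u$, and each of the form $(-\infty,t]\setminus(-\infty,t']$ with $t'\le t$ and $F(t)=(d+1)u$.*

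**PROOF.** Let $E=\{x:F(x)\le u\}$. Since the marginals are continuous, we can cut each coordinate axis into $r$ intervals so that every resulting slab meets $E$ in probability $K(u)/r$. The slabs define $r^d$ cells. Call a cell heavy if it meets $E$ in probability at least $K(u)/(2r^d)$. This number is at least $2du>(d+1)u$. The heavy cells together meet $E$ in probability at least $K(u)/2$.

In a heavy cell choose a point $x\in E$. The cell also contains a point above $x$ at which $F$ exceeds $(d+1)u$. By continuity it contains a point $t\ge x$ with $F(t)=(d+1)u$. The set $(-\infty,t]\setminus(-\infty,x]$ has probability at least $du$, and it is the union over $j\le d$ of the sets $\{z\le t:z_j>x_j\}$. One of these has probability at least $u$. It has the required form, and it lies in the slab of direction $j$ containing the cell. Attach the cell to that slab.

Each slab meets $E$ in probability $K(u)/r$, so at least $r/2$ slabs have a cell attached. At least $r/(2d)$ of these slabs have the same direction and are therefore disjoint. Take one set from each. □

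**PROPOSITION 2.** *Suppose $T_n/b_n\to_dZ$, where $b_n\to\infty$ and $Z$ is spread out. Then $s_n=(n^{1/2}b_n)^{-1/\nu}$ satisfies (2.1).*

**PROOF.** We have $s_n\to0$ and $s_n^\nu W_n=T_n/b_n$. Since $Z$ is spread out,

$$\liminf_{n\to\infty}P(s_n^\nu W_n<x)>0\quad\text{for every }x>0.\tag{2.4}$$

*Step 1: $ns_n\to0$ and $nK(s_n)=O(1)$.* Note that $ns_n^{2\nu}=b_n^{-2}\to0$. For $\nu\le\frac12$ this gives $ns_n\to0$. For $\nu>\frac12$, a point $t$ with $nF(t)=\frac12$ shows that $s_n^\nu W_n\ge\frac12(2ns_n)^\nu$, and (2.4) again gives $ns_n\to0$. In particular, $n\phi(s_n)\to0$ is proved for $\nu\ne\frac12$.

If $M_{n,1}\le s_n$, there is by continuity a point $t$ with $F(t)=s_n$ and $N_n(t)\ge1$. Then $s_n^\nu W_n\ge1-ns_n$. Hence $(1-K(s_n))^n\ge P(s_n^\nu W_n<\frac12)$ for large $n$, and $nK(s_n)=O(1)$ by (2.4). It follows that $K(0)=0$, so that $W_n<\infty$ a.s.

*Step 2: the bound on $nK(us_n)$.* Take an independent copy of the sample, with corresponding $N_n'$ and $W_n'$. Define $\widetilde W_n$ as $W_n$, with $N_n-N_n'$ in place of $N_n-nF$. Then $|W_n-W_n'|\le\widetilde W_n\le W_n+W_n'$.

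Choose $y$ with $P(Z\ge y)<\frac18$. Since $P(Z>5y)>0$, there are $p\in(0,1)$ and $n_0$ such that, for $n\ge n_0$,

$$P(s_n^\nu\widetilde W_n>2y)<\tfrac14,\qquad P(s_n^\nu\widetilde W_n>4y)\ge P(s_n^\nu W_n>5y)\,P(s_n^\nu W_n\le y)\ge p .$$

Fix an integer $A\ge2$ with $(1-p)^A<\frac12$. We claim that

$$s_k\ge2s_n\quad\text{whenever }n_0\le k\le n/A.\tag{2.5}$$

Suppose instead that $s_k<2s_n$, so that $2ys_n^{-\nu}<4ys_k^{-\nu}$. Split the symmetrized sum of $n$ terms into $A$ blocks of length $k$ and a remainder. Each of the $A$ blocks has weighted sup-norm above $2ys_n^{-\nu}$ with probability at least $p$. By Fact 2,

$$\tfrac12<1-(1-p)^A\le2P(s_n^\nu\widetilde W_n>2y)<\tfrac12 ,$$

a contradiction. This proves (2.5).

Now let $j\ge0$ be an integer and $k=\lfloor n/A^j\rfloor$. If $k\ge n_0$, iterating (2.5) and using Step 1 gives $K(2^js_n)\le K(s_k)\le C/k\le2CA^j/n$. If $k<n_0$, then $K(2^js_n)\le1\le n_0A^j/n$. The second part of (2.1) follows, with $\beta=\log_2A$.

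*Step 3: $n\phi(s_n)\to0$ for $\nu=\frac12$.* Here $ns_n=b_n^{-2}$, so we must show that $\Lambda(s_n)=o(b_n^2)$. Letting $t_2,\dots,t_d\to\infty$ shows that $T_n$ is at least the statistic of the first marginal. By (1.2) and (2.4), $\log\log n=o(b_n^2)$. Since $1/s_n=nb_n^2$, also $\log\log(1/s_n)=o(b_n^2)$.

It remains to exclude that, for some $\eta>0$ and along a subsequence,

$$g_n:=K(u_n)/u_n\ge\exp(\eta b_n^2)\quad\text{with }u_n\in[s_n,1].$$

Suppose this holds. Then $u_n\le1/g_n\to0$. By Step 2, $g_n\le C(nu_nb_n^2)^\beta b_n^2$, so $nu_n/b_n^2\to\infty$.

Lemma 2 provides $r_n\ge g_n^{1/d}/C$ disjoint sets with probabilities $p_i\in[u_n,(d+1)u_n]$. Let $Z_i$ be the number of observations in the $i$th set. Each set is a difference of two nested orthants of probability at most $(d+1)u_n$. Hence, almost surely,

$$|Z_i-np_i|\le2T_n\sqrt{(d+1)nu_n}\le2T_n\sqrt{(d+1)np_i}.$$

Fix $\theta>0$ with $\theta^2<\eta/d$. Fact 3 with $y=\theta b_n$ gives, for large $n$,

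$$P\big(2\sqrt{d+1}\,T_n\le\theta b_n\big)\le\big(1-e^{-\theta^2b_n^2}\big)^{r_n}\le\exp\big(-e^{(\eta/d-\theta^2)b_n^2}/C\big)\to0 .$$

This contradicts (2.4). □

**LEMMA 3.** *Assume* (K1) *with $\kappa>0$. Then $M_{n,1}^\nu R_n\to_P1$ if and only if* (K3) *holds.*

**PROOF.** Put $s_n=Q(1/n)$. By (K1), $nK(us_n)\to u^\kappa$ for all $u>0$, and therefore

$$M_{n,1}/s_n\to_dY^{1/\kappa}.\tag{2.6}$$

Assume (K3), and let $2\le k\le m$ and $1<c<k^{1/\nu}$. If $M_{n,k}\le cM_{n,1}$ and $M_{n,1}\le us_n$, then some $k$ observations satisfy both events in the definition of $\pi_{k,c}(cus_n)$. This has probability at most $(nK(cus_n))^k\pi_{k,c}(cus_n)\to0$. Letting $u\to\infty$, we get $kM_{n,k}^{-\nu}\le kc^{-\nu}M_{n,1}^{-\nu}$ with probability tending to one. Now let $c\uparrow k^{1/\nu}$, and note that $R_n\ge M_{n,1}^{-\nu}$.

Conversely, let $s\downarrow0$ and $n=\lceil1/K(s)\rceil$. With probability tending to $e^{-1}/k!$, exactly $k$ observations satisfy $F(X_i)\le s$. Given this event, these $k$ observations are independent and have the corresponding conditional law. Hence

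$$P\big(M_{n,1}^\nu R_n\ge kc^{-\nu}\big)\ge(e^{-1}/k!+o(1))\,\pi_{k,c}(s).$$

Since $kc^{-\nu}>1$, the convergence $M_{n,1}^\nu R_n\to_P1$ implies (K3). □

**PROOF OF THEOREM 1.** *Sufficiency.* Put $s_n=Q(1/n)$, so that $nK(s_n)\to1$. By (K1) there is a constant $D$ with $K(2s)\le DK(s)$ for all $s>0$. Together with (K2) this gives (2.1). Proposition 1, Lemma 3 and (2.6) now yield

$$s_n^\nu W_n\to_dY^{-\nu/\kappa},\qquad M_{n,1}^\nu W_n\to_P1 .$$

Thus (1.4) holds with $b_n=n^{-1/2}s_n^{-\nu}$. Also $b_n^{-2}=ns_n^{2\nu}\le n\phi(s_n)\to0$.

*Necessity.* Assume (1.4), and put $s_n=(n^{1/2}b_n)^{-1/\nu}$ and $\lambda_n(u)=nK(us_n)$. By Propositions 2 and 1,

$$P(s_n^\nu R_n\ge u^{-\nu})\to1-\exp(-u^\kappa),\qquad u>0.\tag{2.7}$$

The event in (2.7) contains $\{M_{n,1}\le us_n\}$, which has probability at least $1-e^{-\lambda_n(u)}$. On the other hand, the event implies that $M_{n,1}\le us_n$, or that two observations satisfy $F(X_i)\le m^{1/\nu}us_n$. So its probability is at most $\lambda_n(u)+\lambda_n(m^{1/\nu}u)^2$. Consequently, with $C$ independent of $u$,

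$$u^\kappa-Cu^{2\kappa}\le\liminf_{n\to\infty}\lambda_n(u)\le\limsup_{n\to\infty}\lambda_n(u)\le u^\kappa .\tag{2.8}$$

Fix $\theta>0$ and $\varepsilon\in(0,1)$. By (2.8) we can choose $p>0$ so small that, for both $q=p$ and $q=\theta p$,

$$\limsup_{n\to\infty}\lambda_n\big((1-\varepsilon)q^{1/\kappa}\big)<q<\liminf_{n\to\infty}\lambda_n\big((1+\varepsilon)q^{1/\kappa}\big).$$

Let $x\downarrow0$ and $n=\lfloor p/x\rfloor$, so that $nx\to p$. Then both $Q(x)/(p^{1/\kappa}s_n)$ and $Q(\theta x)/((\theta p)^{1/\kappa}s_n)$ eventually lie in $[1-\varepsilon,1+\varepsilon]$. As $\varepsilon$ is arbitrary, $Q(\theta x)/Q(x)\to\theta^{1/\kappa}$. Inversion gives (K1).

By (K1), $\lambda_n(u)\sim u^\kappa nK(s_n)$. Dividing (2.8) by $u^\kappa$ and letting $u\downarrow0$ shows that $nK(s_n)\to1$. Hence $s_n\sim Q(1/n)$, which is the assertion about $b_n$. Also $s_{n+1}/s_n\to1$.

For small $s$, let $n$ be the largest integer with $s_n\ge s$. Since $\phi(s)/s$ is nonincreasing,

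$$\frac{\phi(s)}{K(s)}\le\frac{s_n}{s_{n+1}}\cdot\frac{(n+1)\phi(s_{n+1})}{(n+1)K(s_{n+1})}\to0$$

by (2.1). This is (K2).

Finally, $s_n^\nu M_{n,1}^{-\nu}\le s_n^\nu R_n$. By (2.6) and (2.7), both sides converge in distribution to the same positive, finite variable. Their ratio therefore tends to $1$ in probability, and Lemma 3 gives (K3). □

**PROOF OF COROLLARY 1.** The stated convergence is (1.4) with $\kappa=1$ and $b_n=n^{\nu-1/2}(a(\log n)^{d-1}/(d-1)!)^\nu$. Under (K1) with $\kappa=1$, the relation $b_n\sim n^{-1/2}Q(1/n)^{-\nu}$ is equivalent to $K\sim ah$. Conversely, $K\sim ah$ implies (K1) with $\kappa=1$. It also implies (K2), because then $\Lambda(s)=O(\log\log(1/s))$. Now apply Theorem 1. □

**PROOF OF COROLLARY 2.** We have $\pi_{k,c}(s)\le K_2(cs)/K(s)^2$. Under (K1), condition (K3) therefore follows from

$$K_2(s)=o(K(s)^2),\qquad s\downarrow0.\tag{2.9}$$

(a) For the uniform distribution, $-\log F(X_1)$ has a gamma law, so $K\sim h$. Also $K_2(s)=K(s^2)$, because the squared coordinates of $X_1\vee X_2$ are independent and uniform. If the density lies between two positive constants, comparison with the uniform case shows that $K(s)\ge h(s)/C$ and $K_2(s)\le Ch(s^2)$ for small $s$. This gives (2.9).

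Now let $F$ be an Archimedean copula with generator $\psi$. By McNeil and Nešlehová (2009, Theorem 3.1), $(\psi^{-1}(X_{1,j}))_{j\le d}$ is distributed as $\rho S$. Here $S$ is uniform on the unit simplex, $\rho>0$ is independent of $S$, and $\psi(r)=E(1-r/\rho)_+^{d-1}$. For $s=\psi(r)\in(0,1)$ it follows that $K(s)=P(\rho\ge r)$ and

$$s/K(s)=E\big[(1-r/\rho)^{d-1}\mid\rho\ge r\big].$$

By (K2) this tends to $0$. So, given $\rho\ge r$, we have $\rho/r\to1$ in probability. With $(\rho',S')$ an independent copy,

$$\frac{K_2(s)}{K(s)^2}=P\Big(\sum_j\min(\rho S_j,\rho'S_j')\ge r\ \Big|\ \rho\ge r,\ \rho'\ge r\Big).$$

This tends to $0$, because $\sum_j\min(S_j,S_j')<1$ a.s.

(b) We may take the mean to be zero. With $f$ the density of $F$,

$$F(x)=f(x)\,I(-\Sigma^{-1}x),\qquad I(y)=\int_{[0,\infty)^d}e^{-y'z-z'\Sigma^{-1}z/2}\,dz .$$

Integration over a cube of side $(1+|y|)^{-1}$, and monotone convergence, give respectively

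$$I(y)\ge(1+|y|)^{-d}/C,\qquad\frac1{r^dI(r\eta)}\to\prod_j\eta_j^+\quad(r\to\infty).\tag{2.10}$$

Write $X_1=-\rho\Sigma^{1/2}\Theta$, with $\rho$ a $\chi_d$ variable and $\Theta$ independent and uniform on the unit sphere. Then $G(r):=P(\rho\ge r)\sim\gamma_dr^{d-2}e^{-r^2/2}$ for a constant $\gamma_d>0$.

Since $F$ is log-concave, for $s<F(0)$ the set $\{r\ge0:F(-r\Sigma^{1/2}\theta)\le s\}$ has the form $[r_s(\theta),\infty)$, where $r_s(\theta)=\infty$ is allowed. Thus $K(s)=EG(r_s(\Theta))$. Put $\eta=\Sigma^{-1/2}\theta$ and $\lambda=(2\log(1/s))^{1/2}$. When $r_s=r_s(\theta)$ is finite,

$$e^{-r_s^2/2}=(2\pi)^{d/2}(\det\Sigma)^{1/2}\,s/I(r_s\eta).$$

By (2.10), $r_s\ge(1-o(1))\lambda$ uniformly in $\theta$, and $r_s\sim\lambda$ if all $\eta_j>0$. Use the last display when $r_s\le2\lambda$, and the bound $G(2\lambda)=o(s)$ otherwise. This shows that, boundedly in $\theta$,

$$\frac{G(r_s(\theta))}{s\lambda^{2d-2}}\to\gamma_d(2\pi)^{d/2}(\det\Sigma)^{1/2}\prod_j\eta_j^+ .\tag{2.11}$$

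When $\Sigma$ is the identity matrix we know that $K\sim h$. Hence in general $K\sim ah$, with

$$a=(\det\Sigma)^{1/2}\,\frac{E\prod_j(\Sigma^{-1/2}\Theta)_j^+}{E\prod_j\Theta_j^+}.$$

Multiplying numerator and denominator by $E\rho^d$ turns both into Gaussian integrals and gives $a=a_\Sigma$.

By (2.11), the conditional density of $\Theta$ given $F(X_1)\le s$ converges in $L^1$ to a density carried by the directions with all $\eta_j>0$. In each such direction $\rho/\lambda\to1$ in conditional probability. So the conditional law of $X_1/\lambda$ converges weakly to an atomless law on the ellipsoid $\{x:x'\Sigma^{-1}x=1\}$.

Now condition on $F(X_1)\le s$ and $F(X_2)\le s$, and put $\xi=(X_1+X_2)/2$. By strict convexity, $\xi'\Sigma^{-1}\xi/\lambda^2$ converges in distribution to a variable that is a.s. smaller than $1$. By (2.10),

$$F(X_1\vee X_2)\ge F(\xi)\ge f(\xi)(1+|\xi|)^{-d}/C .$$

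The right side exceeds $s=e^{-\lambda^2/2}$ with conditional probability tending to one. This proves (2.9), and Corollary 1 applies. □

**PROOF OF THEOREM 2.** Under (i) there is a constant $D>1$ with $K(2s)\le DK(s)$ for all $s>0$. Fix $\lambda>0$ and put $s_n=Q(\lambda/n)$. Then $0<s_n\le\lambda/n$ and

$$\lambda\le nK(s_n)\le DnK(s_n/2)\le D\lambda .$$

So (2.1) holds, and $s_n^\nu(W_n-R_n)\to_P0$ by Proposition 1. Moreover, $P(s_n^\nu R_n<1)\le P(M_{n,1}>s_n)\le e^{-\lambda}$. Letting $\lambda\to\infty$ gives $W_n/R_n\to_P1$.

Under (ii), Propositions 2 and 1 give $s_n^\nu(W_n-R_n)\to_P0$ and $s_n^\nu R_n\to_dZ$. As $Z>0$, again $W_n/R_n\to_P1$. If $d\le3$, then $R_n=\max_{i\le n}F(X_i)^{-\nu}$ is a maximum of independent, identically distributed variables. So $Z$ has an extreme value distribution with left endpoint $0$, which is a Fréchet law. □

**PROOF OF THEOREM 3.** Repeating a coordinate does not change $T_n$, $K$ or $M_{n,k}$. We may therefore assume $d=2m$, with $m\ge2$. Choose $p>\max(1,1/(2\nu))$, and then $B>1$ such that $mB^{-p\nu}>\max(1,m-\varepsilon)$.

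Let $V$ be uniform on $(0,1)$. Let the *type* $J$ be independent of $V$ and uniform on $\{0,1,\dots,m\}$, and put $q=1/(m+1)$. Regard $X_1$ as a list of $m$ pairs of coordinates, defined as follows.

- If $J=0$, every pair equals $(V^{1/p},V-4)$.
- If $J=j\ge1$, the $j$th pair equals $(V,-V)$, and every other pair equals $(V/B,V-3)$.

The marginals are continuous. Up to a null set, only points of type $0$ lie below $X_1$. Hence $F(X_1)=qV$ if $J=0$, and $F(X_1)=q(V/B)^p$ otherwise. For small $s$ this gives

$$K(s)=s+mqB(s/q)^{1/p}.$$

So (K1) holds with $\kappa=1/p<\min(1,2\nu)$, and (K2) holds as well. By Theorem 2, $W_n/R_n\to_P1$.

Order the observations by their values of $V$. We may represent these values as $V_{(i)}=\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of independent standard exponential variables. The types $J_1,J_2,\dots$ are independent copies of $J$, independent of the $\Gamma_i$.

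The event $\{J_i=i\text{ for all }i\le m,\ \Gamma_m<B\Gamma_1\}$ has a positive probability not depending on $n$. On this event, the maximum of the first $m$ observations has $j$th pair $(V_{(j)},-V_{(j)})$. Again only points of type $0$ contribute to $F$ at this maximum. Thus

$$M_{n,m}\le qV_{(1)}^p,\qquad M_{n,1}=q(V_{(1)}/B)^p,\qquad M_{n,1}^\nu R_n\ge mB^{-p\nu}.$$

This proves (1.5). It also shows that $M_{n,1}^\nu W_n$ does not tend to $1$ in probability. By Theorem 1, (K3) fails, and no sequence $b_n\to\infty$ produces a Fréchet limit.

It remains to show that a spread out limit exists. For a finite index set $I$, let $H_{n,I}$ be the value of $F$ at the maximum of the ordered observations with indices in $I$. If $I$ contains an index of type $0$, then $n^pH_{n,I}\ge n^pqV_{(1)}\to\infty$ a.s.

Otherwise, consider the mass below this maximum as a function of $(V_{(i)})_{i\in I}$. By the definition of the pairs, the mass of types $1,\dots,m$ is homogeneous of degree $1$, and the mass of type $0$ is homogeneous of degree $p$. Hence

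$$H_{n,I}=G_I/\Gamma_{n+1}+G_I'/\Gamma_{n+1}^p ,$$

where $G_I\ge0$ and $G_I'>0$ do not depend on $n$. In both cases $n^pH_{n,I}$ converges a.s. in $(0,\infty]$.

Furthermore, $H_{n,I}\ge q(V_{(\max I)}/B)^p$, so index sets with large $\max I$ are uniformly negligible. It follows that

$$n^{-p\nu}R_n=\max_{1\le|I|\le m}|I|\,(n^pH_{n,I})^{-\nu}$$

converges a.s. to some $Z$. We have $Z_1\le Z\le mZ_1$, where $Z_1=\lim_n(n^pM_{n,1})^{-\nu}$ has a Fréchet law by (2.6). So $Z$ is spread out, and $T_n/n^{p\nu-1/2}\to_dZ$ with $p\nu>\frac12$. □
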